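# Sharp Size Bounds for Sum and Max Seminorms in Finite-Dimensional Bishop-Phelps Type Scalarization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Günther, Khazayel, Strugariu and Tammer scalarize vector optimization problems by adding a seminorm to a linear functional. They build seminorms from $N$ linear functionals by taking either the maximum or the sum of their absolute values. We ask how large $N$ must be if the method is to find, in every problem, each solution that stays efficient when the ordering cone is enlarged by $\varepsilon$. The cone is closed, convex, pointed and solid in $\mathbb R^{d+1}$, $d\ge2$, and constants may depend on it. If its base has a $C^\infty$ boundary with positive Gaussian curvature, the exact order for sums is $\varepsilon^{-1/2}$ in every dimension, against the classical $\varepsilon^{-(d-1)/2}$ for maxima. Flat faces can destroy this gain. We find the exact order for every nonpolyhedral product of orthants, Lorentz cones and real semidefinite cones; for $m\times m$ matrices, $m\ge3$, it is $\varepsilon^{-(m-1)/2}$. For $d\ge3$, every fixed cone needs only $o(\varepsilon^{-(d-1)/2})$ summands. This cannot be improved, and every exponent in $[1/2,(d-1)/2)$ occurs.

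## 1 Introduction

Consider the minimization of a function $f:X\to Y$ over a set $\Omega\subseteq X$ with respect to an ordering cone $K\subseteq Y$. The **Bishop-Phelps type scalarization method** of Günther, Khazayel, Strugariu and Tammer [10] extends the conic scalarization of Kasimbeyli [11]. In its seminorm-linear form, it uses a function $\varphi=x^*+\alpha\psi$, with $\psi$ a seminorm, in the scalar problems

$$\varphi(f(x)-a)\to\min,\qquad x\in\Omega, \tag{$P^a_\varphi$}$$

$$\lambda\to\min,\qquad \varphi(f(x)-a-\lambda k)\le0,\quad (x,\lambda)\in\Omega\times\mathbb R. \tag{$P^{a,k}_\varphi$}$$

The choice of $\psi$ matters. In finite dimensions, properly efficient solutions are recovered in [10, Sec. 4.4] after a change of norm. Two explicit constructions,

$$\psi=\max_{1\le i\le N}|y_i^*|\qquad\text{and}\qquad\psi=\sum_{i=1}^N|y_i^*|, \tag{1}$$

appear in [10, Ex. 2(c)], and the second represents every polyhedral cone [10, Ex. 3(a)]. Either one lets us write $\varphi$ with $O(N)$ linear inequalities. Further work on Bishop-Phelps separation [6, 7, 8] concerns the existence of separating cones. To our knowledge, the necessary size of $N$ has not been studied.

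Let $N_{\max}(K,\varepsilon)$ and $N_\Sigma(K,\varepsilon)$ be the least $N$ with which the respective construction recovers, in every problem, all solutions that are efficient for the $\varepsilon$-conic neighbourhood of $K$. For closed, convex, pointed, solid cones we obtain the following orders as $\varepsilon\to0$, with constants depending on the cone.

| Cone | $N_{\max}$ | $N_\Sigma$ |
|---|---|---|
| in $\mathbb R^{d+1}$, $d\ge2$, with positively curved $C^\infty$ base | $\varepsilon^{-(d-1)/2}$ | $\varepsilon^{-1/2}$ |
| product of two Lorentz cones of $\mathbb R^{n+1}$, $n\ge2$ | $\varepsilon^{-(n-1)/2}$ | $\varepsilon^{-(n-1)/2}$ |
| real semidefinite $m\times m$ matrices, $m\ge3$ | $\varepsilon^{-(m-1)/2}$ | $\varepsilon^{-(m-1)/2}$ |
| any fixed cone in $\mathbb R^{d+1}$, $d\ge3$ | $O(\varepsilon^{-(d-1)/2})$ | $o(\varepsilon^{-(d-1)/2})$ |

The first three rows are exact orders, and the last row is best possible. The lower bounds persist when the seminorm and all parameters may depend on the problem and on the solution.

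Our contribution is the column for $N_\Sigma$. The other column amounts to counting facets of approximating polytopes, a classical subject [3, 4, 9].

The closest earlier results on sums come from other fields. For a single Lorentz cone, the upper bound $O(\varepsilon^{-1/2})$ follows from the separable relaxation of Vielma, Dunning, Huchette and Lubin [18], which builds on Tawarmalani and Sahinidis [17]. That relaxation needs a defining function which is a sum of convex functions of one variable. We construct a series of such functions for every smooth, positively curved body. Its discretization follows an idea of Siegel and Xu [16], who combine Fourier series with one-dimensional splines. They obtain the $L^2$ rate $N^{-2}\log N$ for sufficiently smooth functions, but use coefficients of both signs, which a seminorm does not allow.

The lower bound of Bourgain, Lindenstrauss and Milman [2] on approximation by zonotopes concerns approximation of a whole norm. It does not apply here, since only one level set of $\varphi$ is prescribed. General polyhedral lifts can be much smaller than the sums in (1): for Lorentz cones, and hence for their products, size $O(\log(1/\varepsilon))$ suffices [1]. The lower bounds of Fawzi [5] for lifts of the semidefinite cone concern growth in the matrix size.

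Section 2 fixes the notation, and Section 3 relates the two numbers to the scalar problems. Section 4 treats smooth cones (Theorem 6), an obstruction to cone separation (Proposition 7), products of standard cones (Theorem 9) and general cones (Theorems 11 and 13). Section 5 concludes.

## 2 Preliminaries

Let $Y$ be a Euclidean space of dimension $d+1\ge3$, identified with its dual. We write $\mathbb B$ for closed Euclidean unit balls and $s_+=\max\{s,0\}$. An **ordering cone** is a closed, convex, pointed cone with nonempty interior. The sets $K^+$ and $K^\#$ consist of the functionals that are nonnegative on $K$ and positive on $K\setminus\{0\}$, respectively. As in [10], put

$$C_\psi(x^*,\alpha)=\{y\mid x^*(y)\ge\alpha\psi(y)\},$$

$$K^{a\#}(\psi)=\{(x^*,\alpha)\in Y^*\times\mathbb R_+\mid x^*>\alpha\psi\text{ on }K\setminus\{0\}\}.$$

For any cone $C$, the set $\operatorname{Eff}(\Omega\mid f,C)$ consists of those $\bar x\in\Omega$ for which no $x\in\Omega$ satisfies $f(\bar x)-f(x)\in C\setminus\{0\}$. For $0<\varepsilon<1$, define the closed cone

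$$K_\varepsilon=\{y\in Y\mid\operatorname{dist}(y,K)\le\varepsilon\|y\|\}.$$

**Definition 1 (Number of terms).** The seminorms in (1) are **max seminorms** and **sum seminorms** with terms $y_1^*,\dots,y_N^*$. Let $N_{\max}(K,\varepsilon)$, respectively $N_\Sigma(K,\varepsilon)$, be the least $N$ for which a seminorm $\psi$ of that kind admits a pair $(x^*,\alpha)\in K^{a\#}(\psi)$ with $C_\psi(x^*,\alpha)\subseteq K_\varepsilon$.

**Remark 1.** By compactness, every convex cone whose interior contains $K\setminus\{0\}$ contains some $K_\varepsilon$. So every Henig properly efficient solution lies in some $\operatorname{Eff}(\Omega\mid f,K_\varepsilon)$. Adding $d+1$ small, linearly independent terms turns $\psi$ into a norm. The normlike-base property required in [10] therefore does not affect the orders in the table.

Asymptotic notation refers to $\varepsilon\to0$ unless stated otherwise, and $\asymp$ means equality up to positive constant factors. For a convex body $B\subseteq\mathbb R^d$, let $K(B)=\mathbb R_+\cdot(\{1\}\times B)$. Every ordering cone is an invertible linear image of some $K(B)$ with $0\in\operatorname{int}B$ and $B\subseteq\mathbb B$. We call $B$ and the cone **smooth** if $\operatorname{bd}B$ is a $C^\infty$ hypersurface with positive Gaussian curvature.

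The Lorentz cone $\mathbb L^n=\{(t,z)\in\mathbb R\times\mathbb R^n\mid t\ge\|z\|\}$ is smooth. The cone of real positive semidefinite $m\times m$ matrices, with the Frobenius norm, is $\mathbb S^m_+$. The **section** of a cone $C\subseteq\mathbb R\times\mathbb R^d$ is $C^1=\{z\mid(1,z)\in C\}$.

**Lemma 1.** *The following assertions hold.*

1° *If $T$ is linear and invertible, then $T(K_\varepsilon)\subseteq(TK)_{\kappa\varepsilon}$, where $\kappa=\|T\|\|T^{-1}\|$.*

2° *Let $C\supseteq K(B)$ be a convex cone. If $C^1\subseteq B+\varepsilon\mathbb B$, then $C\subseteq K(B)_\varepsilon$. If $C\subseteq K(B)_\varepsilon$ and $\varepsilon$ is small, then $C^1\subseteq B+O(\varepsilon)\mathbb B$.*

*Proof.* Assertion 1° follows from the definition.

For 2°, let $C^1\subseteq B+\varepsilon\mathbb B$. Suppose $0\ne(t,z)\in C$ with $t\le0$. Adding $|t|(1,b)$ for a suitable $b\in B$ gives $(0,z')\in C$ with $z'\ne0$, which is impossible since $C^1$ is bounded. Hence $C=\mathbb R_+\cdot(\{1\}\times C^1)\subseteq K(B)_\varepsilon$.

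The last claim holds because $(t,z)\mapsto z/t$ is Lipschitz near the compact set $\{y\in K(B)\mid 1/2\le\|y\|\le1\}$. ∎

## 3 Scalarization with Sum and Max Seminorms

Definition 1 measures exactly what the scalarization method needs.

**Proposition 2.** *Let $K$ be an ordering cone, and write $\varphi=x^*+\alpha\psi$. The following assertions are equivalent.*

1° *$N\ge N_\Sigma(K,\varepsilon)$.*

2° *There are a sum seminorm $\psi$ with $N$ terms and $(x^*,\alpha)\in K^{a\#}(\psi)$ such that, in every vector problem, every $\bar x\in\operatorname{Eff}(\Omega\mid f,K_\varepsilon)$ solves $(P^a_\varphi)$ with $a=f(\bar x)$.*

3° *For every vector problem and every $\bar x\in\operatorname{Eff}(\Omega\mid f,K_\varepsilon)$, there are a sum seminorm $\psi$ with $N$ terms, $(x^*,\alpha)\in K^{a\#}(\psi)$ and $a,k\in Y$ such that $\bar x$ solves $(P^a_\varphi)$ or some $(\bar x,\bar\lambda)$ solves $(P^{a,k}_\varphi)$.*

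*The same holds for max seminorms and $N_{\max}$.*

*Proof.* 1°⇒2°. Take the data of Definition 1, adding zero terms if necessary. If $\varphi(f(x)-f(\bar x))<0$, then $f(\bar x)-f(x)\in K_\varepsilon\setminus\{0\}$, which is excluded. The implication 2°⇒3° is clear.

3°⇒1°. Take $X=Y$, $f=\mathrm{id}$, $\Omega=\{0\}\cup(Y\setminus(-K_\varepsilon))$ and $\bar x=0$. Suppose $x^*(y)>\alpha\psi(y)$ for some $y\notin K_\varepsilon$. Then $-y\in\Omega$, and

$$\varphi(-y+w)\le\varphi(-y)+\varphi(w)<\varphi(w)\qquad(w\in Y).$$

With $w=-a$, this shows that $0$ does not solve $(P^a_\varphi)$. If $(0,\bar\lambda)$ is feasible for $(P^{a,k}_\varphi)$, the choice $w=-a-\bar\lambda k$ shows that $(-y,\lambda)$ is feasible for some $\lambda<\bar\lambda$. Thus $\{x^*>\alpha\psi\}\subseteq K_\varepsilon$. This set is nonempty, so its closure is $C_\psi(x^*,\alpha)$. ∎

The next lemma uses the representation of half-spaces from [10, Ex. 3(a)].

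**Lemma 3.** *Let $0<\varepsilon<1/2$, let $z_1^*,\dots,z_M^*\in K^+$ with $M\ge0$, and put $P=\bigcap_j\{z_j^*\ge0\}$.*

1° *If $\psi$ is a sum seminorm with $N\ge0$ terms and $K\subseteq C_\psi(x^*,1)\cap P\subseteq K_\varepsilon$, then $N_\Sigma(K,2\varepsilon)\le N+M$.*

2° *If $P\subseteq K_\varepsilon$, then $N_{\max}(K,2\varepsilon)\le M$.*

*Proof.* 1° Fix $e^*\in K^\#$. For $s\in\mathbb N$, the function

$$\psi-x^*+s\sum_j(|z_j^*|-z_j^*)-e^*/s$$

is negative on $K\setminus\{0\}$. Suppose that for each $s$ it is nonpositive at some unit vector outside $K_{2\varepsilon}$. A cluster point of these vectors lies in $C_\psi(x^*,1)\cap P$ and has distance at least $2\varepsilon$ from $K$, a contradiction.

2° For $x^*=\sum_jz_j^*$ and $\psi=\max_j|x^*-z_j^*|$, we have $C_\psi(x^*,1)=P$. Replace $x^*$ by $x^*+e^*/s$ and argue as before. ∎

Dudley [4] and Bronshtein and Ivanov [3] proved that every convex body $B\subseteq\mathbb B\subseteq\mathbb R^d$ admits a polytope between $B$ and $B+\varepsilon\mathbb B$ with at most $c_d\varepsilon^{-(d-1)/2}$ facets. Also, a max seminorm with $N$ terms gives a cone defined by $2N$ linear inequalities. Hence

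$$N_\Sigma(K,2\varepsilon)\le2N_{\max}(K,\varepsilon)=O(\varepsilon^{-(d-1)/2}). \tag{2}$$

For $K=K(B)$ with $B\subseteq\mathbb B$, the constant depends only on $d$.

## 4 Bounds on the Number of Terms

### 4.1 Results for smooth cones

Let $B\subseteq\mathbb R^d$ be smooth, with outer unit normal $\nu$. Fix $R$ with $B\subseteq\operatorname{int}(R\mathbb B)$. Positive curvature gives $c>0$ such that

$$\langle\nu(x),x-z\rangle\ge c\|x-z\|^2\qquad(x\in\operatorname{bd}B,\ z\in B). \tag{3}$$

**Lemma 4.** *For every $s\in\mathbb N$, every positive $C^\infty$ function on $\operatorname{bd}B$ is a $C^s(\operatorname{bd}B)$-limit of finite sums $\sum_jc_je^{\langle v_j,\cdot\rangle}$ with $c_j>0$.*

*Proof.* We use Laplace's method. For $w\in C^\infty(\operatorname{bd}B)$, put

$$I_\tau w(z)=\tau^{1-d}\int_{\operatorname{bd}B}e^{-\langle\nu(x),x-z\rangle/\tau^2}w(x)\,dx\qquad(z\in\operatorname{bd}B).$$

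We claim that $I_\tau w\to\gamma w$ in $C^s$ as $\tau\to0$. Here $\gamma=(2\pi)^{(d-1)/2}\kappa^{-1/2}$, and $\kappa$ is the Gaussian curvature.

By a partition of unity, assume that $w$ has compact support in $\phi(U)$, where $U$ is an open ball and the chart $\phi$ extends to a larger ball. By (3), all derivatives of $I_\tau w$ tend to zero uniformly on compact sets disjoint from the support of $w$. For $a,a+b\in U$, Taylor's formula and (3) give

$$\langle\nu(\phi(a+b)),\phi(a+b)-\phi(a)\rangle=\langle Q(a,b)b,b\rangle\ge c'\|b\|^2.$$

The symmetric matrix $Q$ is smooth with bounded derivatives, and $2Q(a,0)$ is the second fundamental form. Let $\tilde w$ be $w\circ\phi$ times the area element, extended by zero. Then

$$I_\tau w(\phi(a))=\int_{\mathbb R^{d-1}}e^{-\langle Q(a,\tau u)u,u\rangle}\tilde w(a+\tau u)\,du.$$

Each $a$-derivative of the integrand is bounded by a polynomial in $\|u\|$ times $e^{-c'\|u\|^2}$, and converges locally uniformly in $(a,u)$ as $\tau\to0$. Evaluating the limiting Gaussian integral proves the claim.

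Now take for $w$ the given function divided by $\gamma$. For fixed $\tau$, the integrand defining $I_\tau w$ depends continuously on $x$ as an element of $C^s(\operatorname{bd}B)$. Its Riemann sums therefore converge in $C^s$, and they have the required form. ∎

**Lemma 5.** *There is a strictly convex function $F$ on $\mathbb R^d$ that vanishes on $\operatorname{bd}B$ and has a locally uniformly convergent expansion $F(z)=\sum_jg_j(\langle u_j,z\rangle)$. Here $\|u_j\|=1$, $0\le g_j''\le M_j$ on $[-R,R]$, $M_j>0$, and $\sum_jM_j^{1/3}<\infty$.*

*Proof.* Put $s=3d+3$. By Lemma 4, there is a finite sum $G$ of exponentials with positive coefficients such that $R^2-\|z\|^2-G(z)$ is as small as we wish in $C^s(\operatorname{bd}B)$. Extend this remainder constantly along normals and multiply by a fixed cutoff. We obtain a function $r$, compactly supported in $(-R,R)^d$, with arbitrarily small $C^s$ norm.

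Extend $r$ periodically. Its Fourier series, over $0\ne\xi\in(\pi/R)\mathbb Z^d$, is

$$r(z)=a_0+\sum_\xi a_\xi\cos(\langle\xi,z\rangle+\theta_\xi),\qquad0\le a_\xi\le O(1)\|r\|_{C^s}\|\xi\|^{-s}.$$

Thus $\sum(a_\xi\|\xi\|^2)^{1/3}<\infty$, and we can arrange $\sum a_\xi\|\xi\|^2\le1$. The function $F=G+\|\cdot\|^2+r-R^2$ vanishes on $\operatorname{bd}B$, and

$$F(z)=a_0-R^2+G(z)+q(z)+\sum_\xi a_\xi\Big(\cos(\langle\xi,z\rangle+\theta_\xi)+\tfrac12\langle\xi,z\rangle^2\Big),$$

where $q(z)=\|z\|^2-\frac12\sum a_\xi\langle\xi,z\rangle^2\ge\frac12\|z\|^2$. The form $q$ is strictly convex and is a sum of $d$ squares. The summand with index $\xi$ is a function of $\langle\xi/\|\xi\|,z\rangle$ whose second derivative lies in $[0,2a_\xi\|\xi\|^2]$. ∎

**Theorem 6.** *For every smooth ordering cone $K\subseteq\mathbb R^{d+1}$, $d\ge2$,*

$$N_\Sigma(K,\varepsilon)\asymp\varepsilon^{-1/2},\qquad N_{\max}(K,\varepsilon)\asymp\varepsilon^{-(d-1)/2}.$$

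*Proof.* By Lemma 1, assume $K=K(B)$.

*Upper bounds.* The bound for $N_{\max}$ is (2). For $N_\Sigma$, take $F$ from Lemma 5. Put $\sigma=\sum_jM_j^{1/3}$ and $N_j=\lfloor NM_j^{1/3}/\sigma\rfloor$, so that $\sum_jN_j\le N$.

Let $\tilde g_j$ interpolate $g_j$ linearly on $N_j+1$ equal subintervals of $[-R,R]$. By convexity, $\tilde g_j$ is an affine function plus $N_j$ absolute values of affine functions. Moreover,

$$0\le\tilde g_j-g_j\le\frac{M_jR^2}{2(N_j+1)^2}\le\frac{R^2\sigma^2M_j^{1/3}}{2N^2}.$$

These errors add up to at most $\delta=R^2\sigma^3/(2N^2)$, and all but finitely many $\tilde g_j$ are affine. Summing the interpolants and subtracting $\delta$, we obtain affine functions $\ell_0,\dots,\ell_N$ such that

$$F_N=\ell_0+\sum_{i=1}^N|\ell_i|\quad\text{satisfies}\quad F-\delta\le F_N\le F\ \text{ on }R\mathbb B.$$

The function $F$ is negative on $\operatorname{int}B$. Convexity along rays from an interior point gives $F(z)\ge c_0\operatorname{dist}(z,B)$ outside $B$, with $c_0>0$. For large $N$, the convex set $\{F_N\le0\}$ therefore misses $\operatorname{bd}(R\mathbb B)$, and

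$$B\subseteq\{F_N\le0\}\subseteq B+O(N^{-2})\mathbb B. \tag{4}$$

Homogenize the $\ell_i$ and apply Lemmas 1 and 3.

*Lower bounds.* Let $C=C_\psi(x^*,\alpha)$ be as in Definition 1, with $N$ terms and $\varepsilon$ small. Then $C^1$ is a polytope between $B$ and $B+O(\varepsilon)\mathbb B$. A facet of $C^1$ has outer normal $\nu(x)$ for some $x\in\operatorname{bd}B$. Each of its points is within $O(\varepsilon)$ of some $z\in B$, and then $\langle\nu(x),x-z\rangle=O(\varepsilon)$. By (3), every facet has diameter $O(\sqrt\varepsilon)$.

For a max seminorm there are at most $2N$ facets. Their total area is at least that of $\operatorname{bd}B$, which gives the lower bound for $N_{\max}$.

For a sum seminorm, intersect $C^1$ with a fixed two-dimensional affine plane that meets $\operatorname{int}B$. Each vertex of this polygon lies on the zero line of a term that is nonconstant on the plane, since $\alpha\psi-x^*$ is locally affine elsewhere. A line contains at most two vertices. So there are at most $2N$ edges, each of length $O(\sqrt\varepsilon)$, while the perimeter is bounded below. ∎

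**Remark 2.** Choose $t>0$ with $t+\ell_0\ge0$ on $B$. The inclusions (4) also hold for the set $\{|t+\ell_0|+\sum_i|\ell_i|\le t\}$. Thus every smooth body is within $\varepsilon$ of an affine copy of a section of a cross-polytope of dimension $O(\varepsilon^{-1/2})$. If only *central* sections are allowed, the Euclidean ball requires dimension of order $\varepsilon^{-2(d-1)/(d+2)}$ [2, 13, 15].

### 4.2 An obstruction to nonlinear cone separation

We now show that flat faces force a sum seminorm to have a term near a prescribed direction. The proof compares two measures with the same barycentre by integrating absolute values of linear functionals. Such comparisons underlie the zonoid orders of Koshevoy and Mosler [12].

**Definition 2 (Test configuration).** A test configuration consists of an ordering cone $K_0$, nonzero closed convex cones $\Phi_1,\dots,\Phi_r\subseteq\operatorname{bd}K_0$ whose sum meets $\operatorname{int}K_0$, and a subspace $E\ne\{0\}$. We require that $\ell=0$ be the only functional in $E^\perp$ with both of the following properties:

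a) $\ell$ does not take both a positive and a negative value on any $\Phi_j$;

b) $\ell\ge0$ on $\Phi_i$ and $\ell\le0$ on $\Phi_j$ for some $i\ne j$.

**Proposition 7.** *Every test configuration has a constant $c\in(0,1)$ with the following property. Let $0<h\le1$, and let $S$ be a symmetric operator that is the identity on $E$ and has its eigenvalues on $E^\perp$ in $[h^2,h]$. Let $U$ be orthogonal, put $T=US^{-1}$, and let $K$ be an ordering cone with*

$$T\Phi_j\subseteq K\subseteq TK_0\qquad(j=1,\dots,r).$$

*If $\varepsilon\le ch^2$ and a sum seminorm $\psi$ satisfies $K\subseteq C_\psi(x^*,\alpha)\subseteq K_\varepsilon$ with $\alpha\ge0$, then $\psi$ has a term $y_i^*\ne0$ with*

$$\operatorname{dist}(y_i^*,UE)\le(h/c)\|y_i^*\|.$$

*Proof.* Let $\mu_j$ be the uniform probability measure on $\Phi_j\cap\mathbb B$, taken in the span of $\Phi_j$. Its barycentre $p_j$ lies in the relative interior of $\Phi_j$. Hence $\bar p=\frac1r\sum_jp_j\in\operatorname{int}K_0$. For $\delta>0$, put

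$$q_j=p_j+\delta(p_j-\bar p).$$

Then $\sum_jq_j=\sum_jp_j$. Also $q_j\notin K_0$, since otherwise $p_j$ would be an interior point. Let $\pi$ be the orthogonal projection onto $E$. We claim that, for some $\delta>0$,

$$\sum_j|\ell(q_j)|>\sum_j\int|\ell|\,d\mu_j \tag{5}$$

implies $\|\pi\ell\|\ge\delta\|\ell\|$.

Otherwise there are unit functionals $\ell_\delta$ satisfying (5) that converge, along a sequence $\delta\to0$, to a unit functional $\ell\in E^\perp$. In the limit, $\sum_j|\ell(p_j)|\ge\sum_j\int|\ell|\,d\mu_j$, which forces a). The numbers $\ell_\delta(q_j)$ take both signs, for otherwise the left side of (5) would equal $|\sum_j\ell_\delta(p_j)|$. Along a subsequence we get $\ell(p_i)\ge0\ge\ell(p_j)$ for some $i\ne j$. Together with a), this gives b) and contradicts Definition 2.

Fix such a $\delta$. Choose $0<c<\min\{1,\delta\}$ so that no $q_j$ lies in $(K_0)_c$. By Lemma 1, $T^{-1}(K_\varepsilon)\subseteq(K_0)_{\varepsilon/h^2}\subseteq(K_0)_c$. Thus $C_\psi(x^*,\alpha)$ contains every $T\Phi_j$ and no $Tq_j$. Consequently,

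$$\alpha\sum_j\psi(Tq_j)>\sum_jx^*(Tq_j)=\sum_j\int x^*(Ty)\,d\mu_j(y)\ge\alpha\sum_j\int\psi(Ty)\,d\mu_j(y).$$

Since $\psi$ is a sum, some $\ell=T^\top y_i^*$ satisfies (5), and in particular $\ell\ne0$. From $y_i^*=US\ell$ we obtain $\|y_i^*\|\ge\|\pi\ell\|\ge c\|\ell\|$ and $\operatorname{dist}(y_i^*,UE)\le h\|\ell\|$. ∎

**Lemma 8.** *The following are test configurations.*

1° *For $m\ge3$: the cone $K_0=\mathbb S^m_+$, the faces $\Phi_j=\{X\in K_0\mid Xe_j=0\}$ for $j=1,2,3$, and $E=\mathbb Rww^\top$, where $w=m^{-1/2}(1,\dots,1)^\top$.*

2° *For $n\ge2$: the cone $K_0=\mathbb L^n\times\mathbb L^n$, the four faces $\mathbb R_+(1,\pm e_2)\times\mathbb L^n$ and $\mathbb L^n\times\mathbb R_+(1,\pm e_2)$, and $E=\mathbb R(1,-e_1)\times\mathbb R(1,-e_1)$.*

3° *For $d\ge3$ and unit vectors $u_1,u_2,u_3\in\operatorname{span}\{e_2,e_3\}$ with sum zero: the cone*

$$K_0=\{(t,z)\in\mathbb L^d\mid\langle u_j,z\rangle\le t/2,\ j=1,2,3\},$$

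*the cones $\Phi_j$ over the discs $D_j=\{z\in\mathbb B\mid\langle u_j,z\rangle=1/2\}$, and $E=\mathbb R(1,-e_1)$.*

*Proof.* In 1° and 2°, the faces plainly lie in the boundary and their sum meets the interior. In all three cases, let $\ell\in E^\perp$ satisfy a) and b).

1° Represent $\ell$ by a symmetric matrix $A$, and let $A^{(j)}$ arise by deleting row and column $j$. After relabelling, $A^{(1)}\succeq0$, $A^{(2)}\preceq0$, and $A^{(3)}$ is semidefinite. For $l\ge3$ we get $a_{ll}=0$. So row $l$ vanishes in $A^{(1)}$ and in $A^{(2)}$, and hence in $A$. Next, $a_{11}\le0\le a_{22}$, while $A^{(3)}$ gives $a_{11}a_{22}\ge a_{12}^2$. Thus $A$ has at most one nonzero entry, and $w^\top Aw=0$ forces $A=0$.

2° Write $\ell=(\ell_1,\ell_2)$ and suppose $\ell\ne0$. By a), both components lie in $\mathbb L^n\cup(-\mathbb L^n)$. By symmetry, assume $\ell_1\in\mathbb L^n\setminus\{0\}$. Then $\ell_1$ is positive at one of the points $(1,\pm e_2)$, so a) gives $\ell_2\in\mathbb L^n$. By b), $\ell$ vanishes on one of the four faces. Hence $\ell_2=0$ and $\ell_1$ is a nonzero multiple of $(1,e_2)$ or $(1,-e_2)$. This contradicts $\ell\in E^\perp$.

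3° For $z\in D_1$ we have $\langle u_2,z\rangle=\langle-u_3,z\rangle-1/2\le1/2$. By symmetry, $\Phi_j\subseteq\operatorname{bd}K_0$ for all $j$. The centres $u_j/2$ average to the interior point $0$ of the section.

View $\ell$ as an affine function of $z$, so that $\ell(-e_1)=0$. Assume $\ell\ge0$ on $D_1$ and $\ell\le0$ on $D_2$. Then $\ell$ vanishes at the common point $-u_3$, where it is minimal on $D_1$. The boundary sphere of $D_1$ has $e_1$ as a tangent direction there, so $\ell$ is constant in direction $e_1$. Hence $\ell(0)=0$, and then $\ell(u_3/2)=0$. By a), $\ell$ vanishes on $D_3$. It also vanishes at $0$, so $\ell=0$. ∎

For a unit vector $v$ and $0<h\le1$, we use the following operators.

- In 1°, let $S(X)=AXA$ with $A=ww^\top+h(I-ww^\top)$. Let $U(X)=OXO^\top$, where $O$ is orthogonal and $Ow=v$. Here we only use $v$ with nonnegative coordinates.
- In 3°, let $S$ multiply $(1,-e_1)$ by $1$, the vectors $(0,e_i)$ with $i\ge2$ by $h$, and $(1,e_1)$ by $h^2$. Let $U(t,z)=(t,Oz)$, where $O$ is orthogonal and $Oe_1=v$.
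- In 2°, apply the operators just described, in dimension $n$, to both factors.

Put $T_{v,h}=US^{-1}$. It maps $\mathbb S^m_+$, $\mathbb L^d$ and $\mathbb L^n\times\mathbb L^n$, respectively, onto itself. For Lorentz cones this holds because $S$ multiplies $t-z_1$ by $1$, $t+z_1$ by $h^2$, and the other coordinates by $h$.

Unit vectors in the subspaces $UE$ belonging to $v$ and $v'$ have inner product at most $(1+\langle v,v'\rangle)/2$. Their distance is therefore at least $\|v-v'\|/\sqrt2$. A term supplied by Proposition 7 is, after normalization, within $2h/c$ of a unit vector of $UE$. Hence **the terms supplied for $(v,h)$ and $(v',h')$ are different** whenever

$$\|v-v'\|\ge12(h+h')/c. \tag{6}$$

### 4.3 Results for products of standard cones

**Theorem 9.** *Let*

$$K=\mathbb R^l_+\times\mathbb L^{n_1}\times\dots\times\mathbb L^{n_p}\times\mathbb S^{m_1}_+\times\dots\times\mathbb S^{m_q}_+,$$

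*where $l,p,q\ge0$, $p+q\ge1$, $n_1\ge\dots\ge n_p\ge2$ and $m_1\ge\dots\ge m_q\ge3$. Then, with undefined entries omitted from the maxima,*

$$N_{\max}(K,\varepsilon)\asymp\varepsilon^{-(\max\{n_1,m_1\}-1)/2},\qquad N_\Sigma(K,\varepsilon)\asymp\varepsilon^{-(\max\{2,n_2,m_1\}-1)/2}.$$

*Proof. Lower bounds.* Use Lemma 8 (1°, 2°) with $h=\sqrt{\varepsilon/c}$. Apply Proposition 7 for each $v$ in a maximal $(24h/c)$-separated set of admissible unit vectors. By (6), the resulting terms are different. So there is $c'>0$ such that, for small $\varepsilon$,

$$N_\Sigma(\mathbb S^m_+,\varepsilon)\ge c'\varepsilon^{-(m-1)/2},\qquad N_\Sigma(\mathbb L^n\times\mathbb L^n,\varepsilon)\ge c'\varepsilon^{-(n-1)/2}. \tag{7}$$

If the orthogonal projection onto a subspace $Z$ maps $K$ into itself, then $K_\varepsilon\cap Z$ is the $\varepsilon$-conic neighbourhood of $K\cap Z$ in $Z$. By restriction, neither number is larger for $K\cap Z$ than for $K$. This applies to $\mathbb L^{n_1}$, $\mathbb L^{n_2}\times\mathbb L^{n_2}$ and $\mathbb S^{m_1}_+$. The lower bounds now follow from Theorem 6, (7) and (2).

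*Upper bounds.* Choose $O(\varepsilon^{-(m-1)/2})$ unit vectors $v_j\in\mathbb R^m$ such that every unit vector is within angle $\sqrt\varepsilon$ of one of them. Suppose $v_j^\top Xv_j\ge0$ for all $j$. Take $v_j$ at angle $\theta\le\sqrt\varepsilon$ from an eigenvector for the least eigenvalue $\lambda$ of $X$. Then $0\le\lambda\cos^2\theta+\|X\|\sin^2\theta$, so $\operatorname{dist}(X,\mathbb S^m_+)=O(\varepsilon)\|X\|$.

For $\mathbb L^n$, the same accuracy takes $O(\varepsilon^{-(n-1)/2})$ half-spaces by (2). The product of the $\varepsilon$-conic neighbourhoods of the factors lies in $K_\varepsilon$, so Lemma 3 (2°) bounds $N_{\max}$. For $N_\Sigma$, use Theorem 6 on $\mathbb L^{n_1}$ if $p\ge1$, use half-spaces on all other factors, and apply Lemma 3 (1°). ∎

**Remark 3.** Sums give a saving on one Lorentz factor only. For example, $\mathbb L^{11}$ needs order $\varepsilon^{-1/2}$ terms, whereas $\mathbb L^{11}\times\mathbb L^{11}$ needs order $\varepsilon^{-5}$. The cone $\mathbb S^2_+$ is covered because it is isomorphic to $\mathbb L^2$.

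### 4.4 Lower bounds for general cones

Removing small triples of mutually tangent caps from a ball lets us prescribe the growth of $N_\Sigma$.

**Proposition 10.** *Let $d\ge3$. There are $c,\eta>0$, depending only on $d$, with the following property. Let $h_1\ge h_2\ge\dots>0$ be a finite or infinite sequence with $\sum_ih_i^{d-1}\le\eta$, and put $\chi(\varepsilon)=\#\{i\mid h_i^2\ge\varepsilon\}$. Then some convex body $B$ with $\frac13\mathbb B\subseteq B\subseteq\mathbb B$ satisfies*

$$\chi(\varepsilon/c)\le N_\Sigma(K(B),\varepsilon)\le O(\varepsilon^{-1/2})+3\chi(\varepsilon/14).$$

*The left inequality holds for all $\varepsilon\in(0,1)$.*

*Proof.* Use Lemma 8 (3°) and its constant $c$ from Proposition 7. Choose $\eta$ so small that $h_1\le1/2$ and that spherical caps of Euclidean radii $24h_i/c$ have total area less than that of the sphere. We can then choose unit vectors $v_1,v_2,\dots$ successively, each outside the earlier caps. The pairs $(v_i,h_i)$ satisfy (6).

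The section of $T_{v,h}K_0$ consists of those $z\in\mathbb B$ with

$$\langle(1-h^2)v+4hOu_j,z\rangle\le1+h^2\qquad(j=1,2,3). \tag{8}$$

The normal vector has squared length $(1+h^2)^2+12h^2$. So (8) holds whenever $\|z\|\le1/(1+6h^2)$. If $z\in\mathbb B$ violates one of these inequalities or makes it an equality, then

$$\|z-v\|^2\le2(1-\langle v,z\rangle)\le\frac{8h}{1-h^2}\|z-v\|.$$

For $h\le1/2$, this gives $\|z-v\|\le11h$.

Define $B$ by $K(B)=\bigcap_iT_{v_i,h_i}K_0$. Then $\frac13\mathbb B\subseteq B\subseteq\mathbb B$. The balls $v_i+11h_i\mathbb B$ are disjoint, so $T_{v_i,h_i}\Phi_j\subseteq K(B)$ for all $i,j$. Proposition 7 supplies a term for each $i$ with $ch_i^2\ge\varepsilon$, and these terms differ by (6). This proves the lower bound.

By (4), a sum seminorm with $O(\delta^{-1/2})$ terms gives a cone whose section lies between $\mathbb B$ and $(1+\delta)\mathbb B$. Add the $3\chi(\delta)$ inequalities (8) with $h_i^2\ge\delta$. Every point $z$ of the resulting section satisfies $z/((1+\delta)(1+6\delta))\in B$, and hence $\operatorname{dist}(z,B)\le7\delta$. Apply Lemmas 1 and 3 with $\delta=\varepsilon/14$. ∎

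**Theorem 11.** *Let $d\ge3$. The following assertions hold.*

1° *For every $\gamma\in[1/2,(d-1)/2)$, some ordering cone $K\subseteq\mathbb R^{d+1}$ has $N_\Sigma(K,\varepsilon)\asymp\varepsilon^{-\gamma}$.*

2° *For every positive function $\omega(\varepsilon)=o(\varepsilon^{-(d-1)/2})$, some ordering cone $K\subseteq\mathbb R^{d+1}$ has $\limsup_{\varepsilon\to0}N_\Sigma(K,\varepsilon)/\omega(\varepsilon)=\infty$.*

3° *The supremum of $N_\Sigma(K(B),\varepsilon)$ over all convex bodies with $\frac13\mathbb B\subseteq B\subseteq\mathbb B$ has exact order $\varepsilon^{-(d-1)/2}$.*

*Proof.* We apply Proposition 10 to three sequences.

1° Take $h_i=b\,i^{-1/(2\gamma)}$ with $b>0$ small. Then $\chi(\varepsilon)\asymp\varepsilon^{-\gamma}$.

2° Choose $\varepsilon_l\downarrow0$ with $\lceil l\omega(\varepsilon_l)\rceil(\varepsilon_l/c)^{(d-1)/2}\le2^{-l}\eta$. For each $l\ge1$, take $\lceil l\omega(\varepsilon_l)\rceil$ copies of $\sqrt{\varepsilon_l/c}$.

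3° Take $\lfloor\eta h^{1-d}\rfloor$ copies of $h=\sqrt{\varepsilon/c}$. The upper bound is (2). ∎

### 4.5 The upper bound for a fixed cone

No single cone attains the order in Theorem 11 (3°). We begin with a construction for the paraboloid.

**Lemma 12.** *Let $n\ge2$ and $\eta>0$. There are $L,\theta>0$ and a function $g(s)=\sum_{l=1}^Jw_l(s_l-s)_+$, with $w_l,s_l>0$ and $J\le\eta L^n$, such that for all $u\in\mathbb R^n$,*

$$\sum_{m\in L\mathbb Z^n}g(\|u-m\|^2)\le1-\theta,\qquad\sum_{m\in L\mathbb Z^n}g(\|u-m\|^2-1)\ge1+\theta.$$

*Proof.* Let $W\to\infty$, and put $L=W^{2/3}$ and $Z=(\sqrt\pi W/L)^n$. Poisson summation gives, uniformly in $u$,

$$\sum_me^{-\|u-m\|^2/W^2}=Z\big(1+O(e^{-W^{2/3}})\big).$$

Comparison with the Gaussian of width $\sqrt2W$ shows that the terms with $\|u-m\|^2>W^{21/10}$ contribute $O(Ze^{-W^{1/10}/2})$.

Let $g_0$ be the maximum of zero and the tangent lines to $s\mapsto e^{-s/W^2}$ at the multiples of $W^{9/10}$ in $[0,W^{21/10}]$. It has the required form, with $J=O(W^{6/5})=o(L^n)$. Everywhere $0\le g_0(s)\le e^{-s/W^2}$, and on $[-1,W^{21/10}]$ the relative error is $O(W^{-11/5})$. Hence, uniformly in $u$,

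$$\sum_mg_0(\|u-m\|^2-\sigma)=Z\big(1+\sigma W^{-2}+o(W^{-2})\big)\qquad(\sigma=0,1).$$

Take $W$ large, $g=g_0/(Z(1+W^{-2}/2))$ and $\theta=W^{-2}/4$. ∎

**Theorem 13.** *Every ordering cone $K\subseteq\mathbb R^{d+1}$, $d\ge3$, satisfies $N_\Sigma(K,\varepsilon)=o(\varepsilon^{-(d-1)/2})$.*

*Proof.* By Lemma 1, assume $K=\{(t,z)\mid t\ge\rho(z)\}$, where $\rho$ is the gauge of a convex body with $0$ in its interior. Put $n=d-1$ and fix $\eta\in(0,1)$. Below, constants in $O(\cdot)$ depend only on $K$, and $\tau\to0$ after all other parameters are fixed.

Call the points $(\rho(z)-\tau^2,z)$ with $\|z\|_\infty=1$ *targets*. We shall construct a sum $H$ of positive parts of linear functionals with $H(t,z)\le t$ on $K$, and some half-spaces containing $K$. They will use $O(\eta\tau^{-n})$ functionals in total, and every target will violate one of the inequalities.

The convex cone defined by these inequalities then contains $K$, and in particular $(1,0)$. Since it misses all targets, its points satisfy $t\ge\rho(z)-\tau^2\|z\|_\infty$; for $z=0$, use $H\ge0$. It therefore lies in $K_{\tau^2}$. As $2\ell_+=|\ell|+\ell$, Lemma 3 gives $N_\Sigma(K,2\tau^2)=O(\eta\tau^{-n})$. This proves the theorem, because $\eta$ is arbitrary.

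*Step 1: parametrization.* We treat the $2d$ facets of the cube $[-1,1]^d$ separately and describe the facet $z_1=1$. The parametrization is a variant of Dudley's projection argument [4]. For the convex Lipschitz function $F(\xi)=\rho(1,\xi)$ on $\mathbb R^n$, let

$$e(v)=\min_\xi\big\{F(\xi)+\tfrac12\|v-\xi\|^2\big\}.$$

Denote the minimizer by $\xi(v)$, and put $p(v)=v-\xi(v)$. By Moreau [14], both maps are 1-Lipschitz, $e$ is convex with $\nabla e=p$, and the fibre of $\xi(\cdot)$ over $\xi_0$ is $\xi_0+\partial F(\xi_0)$. Thus $\xi(\cdot)$ is a proper continuous surjection with connected fibres. In particular, preimages of convex sets are connected.

Put $b(v)=(F(\xi(v)),1,\xi(v))$. The targets of our facet are the points $b(v)-\tau^2(1,0)$ with $v$ in the compact set $V=\xi^{-1}([-1,1]^n)$. Define a linear functional $\ell_{v'}$ by

$$\ell_{v'}(t,1,\zeta)=t-F(\xi(v'))-\langle p(v'),\zeta-\xi(v')\rangle.$$

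On $K$ it has the local, hence global, minimum $0$ at $b(v')$. So $\ell_{v'}\in K^+$. Direct calculation gives

$$D(v,v'):=\ell_{v'}(b(v))=e(v)-e(v')-\langle p(v'),v-v'\rangle-\tfrac12\|p(v)-p(v')\|^2.$$

Hence $0\le D(v,v')\le\frac12\|v-v'\|^2$. The half-space $\{\ell_{v'}\ge0\}$ removes the target of $v$ if $D(v,v')<\tau^2$, and in particular if $\|v-v'\|\le\tau$.

At almost every $v_0$, the map $p$ has a symmetric derivative $P$ with $0\preceq P\preceq I$. Put $M=((P-P^2)/2)^{1/2}$, so that $\|M\|\le1$. Uniformly for $a,a'$ in bounded sets,

$$\tau^{-2}D(v_0+\tau a,v_0+\tau a')\to\|M(a-a')\|^2. \tag{9}$$

If $M$ is invertible, so is the derivative $I-P$ of $\xi(\cdot)$. By the area formula, almost no such point is mapped to the boundary of $[-1,1]^n$. Egorov's theorem now gives a compact set $V_0\subseteq V$ with $\operatorname{vol}(V\setminus V_0)<\eta$, and a number $\Lambda\ge1$, such that:

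- the convergence in (9) is also uniform in $v_0\in V_0$;
- at each $v_0\in V_0$, either $M$ is singular, or $\|M^{-1}\|\le\Lambda$ and $\|\xi(v_0)\|_\infty\le1-1/\Lambda$.

*Step 2: removing the targets.* Take the data of Lemma 12. Put $r=\max_ls_l$ and $\beta=\Lambda\sqrt{r+2}$, and fix $R\ge\max\{L,\beta/\eta\}$. Tile $\mathbb R^n$ by cubes of side $R\tau$, and keep the $O((R\tau)^{-n})$ cubes that meet $V$.

For small $\tau$, the kept cubes that miss $V_0$ have total volume at most $2\eta$. A $\tau$-net in each of them removes their targets, at a total cost of $O(\eta\tau^{-n})$ half-spaces. In each other cube $Q$, choose $v_0\in Q\cap V_0$ and put $Q'=(Q-v_0)/\tau$. It suffices to remove the targets of $Q$ with $O(\eta R^n)$ functionals.

*Case 1: $M$ is singular.* There are $O(R^{n-1})$ points $a'\in Q'$ such that each $a\in Q'$ satisfies $\|M(a-a')\|\le1/2$ for one of them. By (9), the corresponding half-spaces suffice.

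*Case 2: $M$ is invertible.* Let $\mathcal A$ consist of the points of $M^{-1}L\mathbb Z^n\cap Q'$ at distance at least $\beta$ from $\operatorname{bd}Q'$. Then $\#\mathcal A=O((R/L)^n)$, so the function

$$H_Q(t,z)=F(\xi(v_0))\sum_{a'\in\mathcal A}\sum_{l=1}^Jw_l\big(s_lz_1-\tau^{-2}\ell_{v_0+\tau a'}(t,z)\big)_+$$

has $O(\eta R^n)$ terms. The functions $g$ and $F$ are Lipschitz, and $F$ is bounded away from zero. For $v=v_0+\tau a\in Q$ and $\sigma\in\{0,1\}$, formula (9) therefore gives, uniformly in $Q$ and $v$,

$$\frac{H_Q(b(v)-\sigma\tau^2(1,0))}{F(\xi(v))}=\sum_{a'\in\mathcal A}g(\|Ma-Ma'\|^2-\sigma)+o(1). \tag{10}$$

For $\sigma=0$, Lemma 12 shows that $H_Q(b(v))\le F(\xi(v))$ on $Q$.

Let $\sigma=1$, and let $a$ have distance at least $2\beta$ from $\operatorname{bd}Q'$. Every lattice point $a'$ omitted from $\mathcal A$ satisfies $\|M(a-a')\|^2\ge r+2$ and would contribute zero. So (10) is at least $1+\theta+o(1)$, and the target of $v$ violates $H_Q\le t$. A $\tau$-net removes the remaining targets of $Q$ with $O(\beta R^{n-1})=O(\eta R^n)$ half-spaces.

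*Step 3: adding the pieces.* For $a'\in\mathcal A$, the set

$$\{v\in\mathbb R^n\mid D(v,v_0+\tau a')<r\tau^2\}$$

is the preimage of a convex set under $\xi(\cdot)$, so it is connected. It contains $v_0+\tau a'$, and it misses $\operatorname{bd}Q$ by (9). Thus $H_Q(b(v))=0$ unless $v\in\operatorname{int}Q$. Moreover, $H_Q$ vanishes on $K\cap\{z_1\le0\}$, and $\xi(Q)\subseteq(-1,1)^n$ for small $\tau$.

Suppose $H_Q\ne0$ at a point $(\rho(z),z)$. Then $z_1>|z_i|$ for all $i\ne1$, which determines the facet. Writing the point as a positive multiple of some $b(v)$ determines $Q$. So at each point of $\operatorname{bd}K$, at most one of the functions $H_Q$, over all facets and cubes, is nonzero. Their sum $H$ satisfies $H\le t$ on $\operatorname{bd}K$, and by convexity on $K=\operatorname{conv}(\operatorname{bd}K)$. Since $H\ge H_Q$ for every $Q$, the construction is complete. ∎

## 5 Conclusions

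The two seminorm constructions in [10] can differ greatly in cost. For smooth ordering cones, sums reach accuracy $\varepsilon$ with order $\varepsilon^{-1/2}$ terms in every fixed dimension, and this order is optimal. For semidefinite cones and for the product of two equal Lorentz cones, sums need as many terms as maxima, up to constants. For a general fixed cone in $\mathbb R^{d+1}$, $d\ge3$, the best possible bound is $o(\varepsilon^{-(d-1)/2})$.

The lower bounds concern the two classes in (1). They do not restrict other seminorms or general polyhedral lifts. We have not determined how the constants depend on the dimension, nor how many derivatives of the boundary Theorem 6 requires.
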